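# Shear Measurement with Unknown Colour Gradients: Limits of Self-Calibration and a Bandwidth Threshold for the Circular Pupil

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a constant weak-lensing shear $g$ can be measured from broad-band images when the point-spread function depends on wavelength and galaxies have arbitrary colour gradients. The galaxies are isolated and randomly oriented, the images are fully sampled, and the noise is white and Gaussian. For circular chromatic point-spread functions such as the Airy pattern, we prove that no statistic of finite variance has a non-zero shear response that can be calibrated exactly from the data, even with known integrated spectra. For a clear circular pupil and a band $[\lambda_-,\lambda_+]$, exact estimating equations for the amplitude of a non-zero shear exist if and only if $|g|>(\lambda_+-\lambda_-)/(\lambda_++\lambda_-)$. For $N$ galaxies with known centres, exponentially bounded wings and sizes bounded below, the minimax error is of order $(\ln N)^3/\sqrt N$ below this threshold and $1/\sqrt N$ above it. Both rates are attained without colour information, and exact spectra do not improve them. For the same galaxies, an unaberrated polygonal pupil gives the rate $1/\sqrt N$ with no threshold. Finally, any piecewise analytic pupil with known achromatic polynomial aberrations allows an error $O((\ln N)^8/\sqrt N)$ with neither colours nor centres known.

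## 1 Introduction

Weak lensing surveys infer a small coherent distortion from the images of galaxies whose true appearance is unknown. When all light passes through one known point-spread function (PSF), this can be done without a model for the galaxies. One can take ratios of Fourier moments (Zhang & Komatsu 2011), or measure the shear response of a statistic from the data themselves (Huff & Mandelbaum 2017; Sheldon & Huff 2017; Li & Mandelbaum 2023). The statistic of least variance at zero shear has also been identified (Lin, Li & Liu 2026).

In a broad band, however, each wavelength has its own PSF. Correcting with the integrated spectrum of a galaxy (Cypriano et al. 2010) leaves a bias when its colour varies with position (Voigt et al. 2012). Semboloni et al. (2013) found biases of a few times $10^{-3}$ for *Euclid*. They showed that unweighted moments are immune, given the spectrum and the PSF moments, while weighted moments are not. Er et al. (2018) noted that metacalibration does not capture the effect, and it remains the subject of dedicated calibration (Euclid 2026). To our knowledge, it has not been determined whether some other method could remove it, or at what cost.

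Our starting point is the work of Tessore & Bridle (2018), who reduced shape measurement to a normal estimation problem. They recover the matrix $\mu$ of unweighted central second moments, which defines the ellipticity (Seitz & Schneider 1997),

$$\epsilon(\mu)=\frac{\mu_{20}-\mu_{02}+2\mathrm i\mu_{11}}{\operatorname{tr}\mu+2\sqrt{\det\mu}}.\tag{1}$$

Their reduction needs finite, known PSF moments and a mask containing all of the signal. Neither exists for a diffraction-limited telescope, whose PSF has divergent second moments (Kaiser 2000).

Here we carry their programme over to that setting. Section 2 describes the data. Section 3 shows that exact self-calibration of weak shear is impossible for circular chromatic PSFs, and finds the shear at which exact estimating equations appear for a clear pupil. Section 4 determines the best possible rate on both sides of this threshold, and shows that reaching it requires no colours. Section 5 treats general and polygonal pupils. Sections 6 and 7 contain the discussion and conclusions.

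Several tools are borrowed. Estimating shear by nulling a statistic goes back to Bernstein & Jarvis (2002) and Bernstein (2010). Polynomials of slowly growing degree are standard in functional estimation (e.g. Cai & Low 2011). Lindegren (2005) showed that the limiting centroid of a diffraction image is achromatic, and Lemma 1 is a second-order counterpart. Its geometric part, that the overlap of a set with its translate has no quadratic term unless the boundary has corners, is familiar from small-angle scattering (Kirste & Porod 1962). The spectral information in diffraction-limited images is studied by Langker et al. (2026).

## 2 Distribution of the Images

We identify the plane with $\mathbb C$, write $U_\theta$ for a rotation, and use $\oint\mathrm d\theta$ for the average over angles. The positive constants $c,C$ may depend on the instrument, the noise level, and the quantities $B,s_0,G$ introduced below. The symbol $\asymp$ denotes equality up to such constants.

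### 2.1 Signal

A source is a finite positive measure $f(\mathrm dx,\mathrm d\lambda)$ on $\mathbb R^2\times\Lambda$, where $\Lambda=[\lambda_-,\lambda_+]$ and $0<\lambda_-<\lambda_+$. This allows any colour gradient. Its *spectrum* is $S(\mathrm d\lambda)=f(\mathbb R^2,\mathrm d\lambda)$.

A reduced shear $|g|<1$ acts through the symmetric map $L_gx=x+g\bar x$. The isotropic scale and flux factors of lensing are absorbed into the unknown source. In Fourier space, the image is

$$I(k)=\int \mathrm e^{-\mathrm ik\cdot L_gx}\,T_\lambda(k)\,f(\mathrm dx,\mathrm d\lambda),\tag{2}$$

where $T_\lambda$ is the transform of the PSF. We write $q=|k|$ and assume that $|T_\lambda|\le1$ and that $(1+q)T_\lambda$ depends continuously on $\lambda$ in $L^2$.

### 2.2 Noise

We observe $D$, the sum of $I$ and the transform of real white Gaussian noise. For each square-integrable weight $w$, the *linear statistic* $\int wD\,\mathrm dk$ is normal given the source, with mean $\int wI\,\mathrm dk$ and variance $\sigma^2\|w\|^2$. The level $\sigma>0$ is known. A survey consists of $N$ independent images with a common shear.

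### 2.3 Source Population

Sources are drawn from an unknown law that is invariant under rotations about the origin. We call the population *admissible* if every source satisfies

$$\int \mathrm e^{|x|}\,\mathrm df\le B,\qquad \operatorname{tr}\mu\ge s_0.\tag{3}$$

The unit of length is arbitrary, and moments are not divided by the flux. We fix $s_0>0$ and $B\ge5s_0$. A Gaussian source of unit variance and flux $s_0$ then satisfies both inequalities strictly.

The mean source $\bar f$ is round, so the mean image is

$$\mathrm E[I(k)]=\int h(|L_gk|^2,\mathrm d\lambda)\,T_\lambda(k),\qquad h(y,\mathrm d\lambda)=\int J_0(\sqrt y\,|x|)\,\bar f(\mathrm dx,\mathrm d\lambda).\tag{4}$$

We abbreviate $h(y)=h(y,\Lambda)$. For an admissible population, $h(z^2,\cdot)$ is analytic in the strip $|\operatorname{Im}z|<1$, with total variation at most $B$. The first two $y$-derivatives of $h(y,\cdot)$ are uniformly bounded for $y\ge0$, and $h'(0)\le-s_0/4$.

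### 2.4 Diffraction

A *pupil* $\Omega$ is a bounded open set lying on one side of its boundary. The boundary consists of finitely many disjoint simple closed curves. Each is made of finitely many regular arcs, analytic up to and including their ends, which meet at non-tangential corners. Obscurations, struts and segments are thus allowed.

The wavefront error $W$ is a real polynomial that does not depend on wavelength, as for mirrors. We remove its tilt, so that $\int_\Omega\nabla W=0$. With wavelength in suitable units,

$$T_\lambda(k)=\frac1{|\Omega|}\int_{\xi\pm\lambda k/2\,\in\,\Omega}\exp\Big\{\frac{\mathrm i}{\lambda}\big[W(\xi+\tfrac12\lambda k)-W(\xi-\tfrac12\lambda k)\big]\Big\}\,\mathrm d\xi.\tag{5}$$

**Lemma 1.** *There is a finite set of exceptional directions with the following property. For each compact set $\mathcal V$ of other unit vectors there is a $t_0>0$ such that $T_\lambda(tv)$ extends analytically from $0\le t\le t_0$ to $|t|\le2t_0$, bounded uniformly in $v\in\mathcal V$ and $\lambda\in\Lambda$. Moreover,*

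$$T_\lambda(tv)=1-\lambda b_1(v)\,t+\big[\lambda^2b_2(v)-\tfrac12v^{\mathrm T}\Pi v+\mathrm i\lambda b_3(v)\big]t^2+O(t^3),\tag{6}$$

*where the $b_j$ are real and $\Pi=|\Omega|^{-1}\int_\Omega\nabla W\,\nabla W^{\mathrm T}$. The function $b_2$ depends only on $\Omega$. It vanishes if there are no corners, and otherwise it is not a quadratic form.*

*If all arcs are straight and $W=0$, then $T_\lambda(tv)=1-\lambda b_1t+\lambda^2b_2t^2$ exactly for $0\le t\le t_0$. In that case, between exceptional directions, $b_1$ is a non-zero linear form and $b_2$ is a quadratic form.*

The proof is given in Appendix A. The *clear circular pupil* is a disc of unit diameter with $W=0$. It has $T_\lambda(k)=T(\lambda q)$, where $T(t)=0$ for $t\ge1$ and otherwise

$$T(t)=1-Z(t),\qquad Z(t)=\frac4\pi\int_0^t\sqrt{1-u^2}\,\mathrm du=\sum_{j\ge0}Z_jt^{2j+1},\tag{7}$$

with $|Z_j|\asymp(j+1)^{-5/2}$.

## 3 Self-Calibration

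A method that assumes nothing about galaxies must pass every ring test (Nakajima & Bernstein 2007). In this section we fix a spectrum $S$ whose support is $\Lambda$. A *ring* is a compactly supported source with spectrum $S$, rotated through a uniformly random angle.

A *statistic* is any function of $D$ that has finite variance for at least one image. It may be designed with full knowledge of $S$. Added random noise is also allowed, since it can be averaged out without changing the mean.

### 3.1 Generic Form of a Statistic

The mean of a statistic $\psi$ given $I$ equals the mean, on pure noise, of $\psi$ times a log-normal likelihood ratio. By Hölder's inequality, $\psi$ lies in $L^{3/2}$ on pure noise. Its mean is therefore a smooth function of $I$, and entire along every line.

The $n$th Taylor coefficient pairs $\psi$ with the $n$th Wiener chaos, on which the $L^3$ and $L^2$ norms are equivalent (Janson 1997, Theorem 5.10). Hence there are symmetric square-integrable kernels $a_n$ with

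$$\mathrm E[\psi\mid I]=\sum_{n\ge0}\int a_n(k)\,I(k_1)\cdots I(k_n)\,\mathrm dk,\qquad k=(k_1,\dots,k_n).$$

For the ring of a source $f$, this gives $\mathrm E[\psi]=\sum_n\int A_n^\psi(g)\,\mathrm df^{\otimes n}$, where

$$A_n^\psi(g)=\oint\!\int a_n(k)\,\mathcal T(k)\exp\Big(-\mathrm i\sum_jk_j\cdot L_gU_\theta x_j\Big)\mathrm dk\,\mathrm d\theta,\qquad \mathcal T(k)=\prod_jT_{\lambda_j}(k_j).\tag{8}$$

The series may be differentiated once in $g$, by Cauchy's estimates in the flux.

**Lemma 2.** *If $\mathrm E[\psi]=0$ at shear $g$ for every ring, then $A_n^\psi(g)=0$ for all $n$, $x_j$ and $\lambda_j\in\Lambda$. If two statistics satisfy $\partial_{g_1}\mathrm E[\psi]=\mathrm E[r]$ at $g=0$ for every ring, then likewise $\partial_{g_1}A_n^\psi(0)=A_n^r(0)$.*

*Proof.* Let $\zeta(q)$ be the transform of a smooth round probability density supported in the unit disc. A source whose spectrum is at most $S$ can be completed to spectrum $S$ by adding a halo with profile $\zeta(\ell q)$. The image of the halo and its shear derivative have norm $O(1/\ell)$. Letting $\ell\to\infty$, the hypothesis extends to all compactly supported sources with spectrum at most $S$.

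Apply it to $\sum_jt_j\,\delta_{x_j}\otimes S|_{\Lambda_j}$, where $0\le t_j\le1/n$ and $\Lambda_j$ is a neighbourhood of $\lambda_j$. Differentiate once in each $t_j$ at zero, divide by $\prod_jS(\Lambda_j)$, and shrink the neighbourhoods. ∎

### 3.2 Shear Response

Self-calibration divides the average of a shape statistic $\psi$ by the average of a second statistic $r$, which is meant to measure the response of $\psi$ to shear.

We call a circular PSF *chromatic* if the following holds at almost every $q$ for which some $T_\lambda(q)$ is non-zero. There are two wavelengths whose transfer functions are smooth and non-zero near $q$ and have different logarithmic derivatives there.

Gaussian and Kolmogorov PSFs with wavelength-dependent width are chromatic. So is the Airy pattern, with or without central obscuration. Each analytic piece of its transfer function continues to a branch point at the cut-off, and so is not a power law.

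**Theorem 1.** *Let the PSF be circular and chromatic. Suppose that two statistics satisfy $\partial_{g_1}\mathrm E[\psi]=\mathrm E[r]$ at $g=0$ for every ring. Then both sides are zero for every ring.*

*Proof.* Let $a_n$ and $r_n$ be the kernels of $\psi$ and $r$, and fix $n\ge1$. With $\Gamma=\operatorname{diag}(1,-1)$ and $p=(p_1,\dots,p_n)$, define

$$M(p)=\oint a_n(U_\theta p)\,U_\theta^{-1}\Gamma U_\theta\,\mathrm d\theta,\qquad \bar r(p)=\oint r_n(U_\theta p)\,\mathrm d\theta,$$

and the vector field $V=(Mp_1,\dots,Mp_n)$. After the substitution $k=U_\theta p$, Lemma 2 reads

$$\partial_{g_1}A_n^\psi(0)=\int\mathcal T\,V\cdot\nabla_p\,\mathrm e^{-\mathrm ip\cdot x}\,\mathrm dp=\int\mathcal T\,\bar r\,\mathrm e^{-\mathrm ip\cdot x}\,\mathrm dp\tag{9}$$

for all $x$. Both $\mathcal TV$ and $\mathcal T\bar r$ are integrable, so $\operatorname{div}(\mathcal TV)+\mathcal T\bar r=0$ as distributions. Wherever $\mathcal T$ is smooth and non-zero,

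$$\operatorname{div}V+\bar r=-V\cdot\nabla\mathcal T/\mathcal T.$$

The left-hand side does not depend on the wavelengths. Changing $\lambda_j$ alone therefore shows that $p_j^{\mathrm T}Mp_j=0$, for each $j$ and for almost every $p$ whose frequencies are all transmitted.

The matrix $M$ is symmetric and traceless. If $n\ge2$, it vanishes whenever $p_1$ and $p_2$ are neither parallel nor perpendicular, so (9) is zero.

If $n=1$, the field $V$ is tangential. By (8), the value of (9) is unchanged by rotations of $x$. We may thus replace the exponential by the radial function $J_0(|p||x|)$, and (9) is again zero. Every term of the response vanishes. ∎

### 3.3 The Bandwidth Threshold

At finite shear, the counterpart of a calibrated statistic is an exact estimating equation. We say that $\psi$ is *null at* $g$ if its mean vanishes for every ring at that shear. Define

$$g_{\mathrm c}=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}.\tag{10}$$

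At $|g|=g_{\mathrm c}$, the axis ratio $(1+|g|)/(1-|g|)$ of the distortion equals $\lambda_+/\lambda_-$.

**Theorem 2.** *Let the pupil be clear and circular.*

*(a) If $0<|g|\le g_{\mathrm c}$, a statistic that is null at $g$ is also null at every real multiple $tg$ with $|tg|<1$. Its mean therefore says nothing about the shear amplitude.*

*(b) If $|g|>g_{\mathrm c}$, take any ring not concentrated at the origin. There is a linear statistic, null at $g$, whose mean for this ring at shear $tg$ has non-zero derivative at $t=1$.*

The threshold comes from a property of the Airy pattern, proved in Appendix B.

**Lemma 3.** *Let $0<q_1<q_2$.*

*(a) If $q_2/q_1\le\lambda_+/\lambda_-$, the functions $T(\lambda q)$, $\lambda\in\Lambda$, span a dense subspace of the continuous functions on $[q_1,q_2]$ that vanish for $q\ge1/\lambda_-$.*

*(b) If $q_1<1/\lambda_+$ and $q_2>1/\lambda_-$, there is a smooth $w$, compactly supported in $(q_1,q_2)$, such that for all $\lambda\in\Lambda$*

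$$\int w(q)\,T(\lambda q)\,\mathrm dq=0,\qquad\int w(q)\,q^2\,T(\lambda q)\,\mathrm dq=1.\tag{11}$$

*Proof of Theorem 2.* (a) Choose axes so that $g$ is real. Set $a_n=0$ wherever some $|k_j|\ge1/\lambda_-$, which changes no mean. The substitution $k_j=L_g^{-1}U_\theta p_j$ turns (8) into the Fourier transform of an integrable function of $p$. By Lemma 2, $a_0=0$, and for almost every $p$,

$$\oint a_n(k)\prod_jT(\lambda_j|k_j|)\,\mathrm d\theta=0.$$

This holds first for a countable dense set of wavelengths, and then for all by continuity.

As $\theta$ varies, each $|k_j|$ covers an interval whose ends have ratio $(1+|g|)/(1-|g|)\le\lambda_+/\lambda_-$. Applying Lemma 3(a) in each variable, the image of the measure $a_n(k)\,\mathrm d\theta$ under $\theta\mapsto(|k_1|,\dots,|k_n|)$ is zero.

Since $g\ne0$, the value $|k_j|$ determines $\cos2(\theta+\arg p_j)$. For $n\ge2$ and almost every $p$, two of these cosines determine $\theta$ modulo $\pi$. Hence $a_n(-k)=-a_n(k)$, and (8) vanishes at every shear.

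For $n=1$, the sum of $a_1$ over the four reflections of $k$ in the coordinate axes vanishes. The mean image (4) is invariant under these reflections at every real shear, so this term also vanishes at $tg$.

(b) We construct the statistic for a trial shear $\gamma$ with $|\gamma|>g_{\mathrm c}$, using axes in which $\gamma>0$. On the ellipse $|L_\gamma k|=\rho$, the modulus $q$ runs from $\rho/(1+\gamma)$ to $\rho/(1-\gamma)$. We can therefore choose $q_1,q_2$ and a compact interval $J$ of positive length such that, for $\rho\in J$,

$$\frac\rho{1+\gamma}<q_1<\frac1{\lambda_+}<\frac1{\lambda_-}<q_2<\frac\rho{1-\gamma}.$$

Each pair $(\rho,q)\in J\times[q_1,q_2]$ belongs to four points $k$, which stay away from the axes. Let $\langle\cdot\rangle$ be the average over these points. For $w$ as in (11) and a smooth $\chi$ supported in $J$, put

$$\Psi_\gamma^\chi=\iint\chi(\rho)\,w(q)\,\Big(\langle D\rangle,\ \Big\langle\frac{q^2D}{\operatorname{Im}k^2}\Big\rangle\Big)\,\mathrm d\rho\,\mathrm dq.\tag{12}$$

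Both components have smooth, compactly supported weights. At the true shear $\gamma+\Delta$,

$$|L_{\gamma+\Delta}k|^2=\rho^2+\frac{\Delta_1}\gamma\big[\rho^2-(1-\gamma^2)q^2\big]+2\Delta_2\operatorname{Im}k^2+O(|\Delta|^2).$$

We insert this into (4), and use (11) and the oddness of $\operatorname{Im}k^2$ under reflection. The result is

$$\mathrm E[\Psi_\gamma^\chi]=\Big(-\frac{1-\gamma^2}\gamma\Delta_1,\ 2\Delta_2\Big)\int\chi(\rho)\,h'(\rho^2)\,\mathrm d\rho+O(|\Delta|^2).\tag{13}$$

In particular, the statistic is null at $\gamma$. For the given ring, $h(\rho^2)$ is analytic and not constant, so the integral is non-zero for some $\chi$. ∎

## 4 Shear Estimation

Theorems 1 and 2 leave room for estimators whose bias decreases as the survey grows. Let $G$ be a closed disc of positive radius inside $|g|<1$. The best achievable accuracy is the minimax error

$$\mathcal E_N(G)=\inf_{\hat g}\ \sup\ \big(\mathrm E|\hat g-g|^2\big)^{1/2},$$

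where the supremum is over $g\in G$ and all admissible populations.

**Theorem 3.** *For the clear circular pupil, as $N\to\infty$,*

$$\mathcal E_N(G)\asymp\begin{cases}(\ln N)^3/\sqrt N&\text{if }\min_G|g|<g_{\mathrm c},\\ 1/\sqrt N&\text{if }\min_G|g|>g_{\mathrm c}.\end{cases}$$

*This holds both when the estimator sees only the images and when it is also given the exact spectrum of every source.*

We prove the upper bounds without spectra and the lower bounds with them.

### 4.1 Generic Form of the Estimator

**Lemma 4.** *For each $\gamma\in G$, let $\Psi_\gamma$ consist of a fixed number of linear statistics with weights of norm at most $K$. Put $\eta=K/\sqrt N$, and suppose that for all $g,\gamma\in G$ and all admissible populations*

$$c|g-\gamma|-\eta\le|\mathrm E[\Psi_\gamma]|\le C|g-\gamma|+\eta.\tag{14}$$

*Let $\hat g$ minimise the modulus of the survey average $\bar\Psi_\gamma$ over a maximal $\eta$-separated subset of $G$. Then $\Pr(|\hat g-g|>j\eta)\le C\mathrm e^{-cj^2}$, so that the root-mean-square error is $O(\eta)$.*

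*Proof.* Admissible images have bounded norm. Hoeffding's inequality and the normality of the noise show that $Y_\gamma=|\bar\Psi_\gamma-\mathrm E[\Psi_\gamma]|/\eta$ satisfies $\Pr(Y_\gamma>y)\le C\mathrm e^{-cy^2}$.

Let $\gamma_0$ be a grid point within $\eta$ of $g$. If $\hat g=\gamma$ with $|\gamma-g|\ge j\eta$, then (14) forces $Y_\gamma+Y_{\gamma_0}\ge cj-C$. There are $O(j^2)$ grid points within $(j+1)\eta$ of $g$. A union bound over annuli completes the proof. ∎

### 4.2 Derivation of the Optimal Estimator

By (7), wavelength enters the mean image near $k=0$ only through odd powers of $q$, whereas the second moments multiply $q^2$. Appendix C constructs a weight that separates the two.

**Lemma 5.** *For fixed $t_0>0$ and all large integers $R$, there is a real function $\phi$ on $[0,t_0]$ with $\int\phi\,t^{2j+1}\,\mathrm dt=0$ for $0\le j<R$, and*

$$\int\phi\,t^2\,\mathrm dt=1,\qquad\int|\phi|\,t^4\,\mathrm dt\le CR^{-2},\qquad\int\phi^2\,\frac{\mathrm dt}t\le CR^6.$$

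We use the statistic

$$\Psi_\gamma=\oint \mathrm e^{2\mathrm i\theta}\int_0^{t_0}\phi(t)\,D\big(tL_\gamma^{-1}\mathrm e^{\mathrm i\theta}\big)\,\mathrm dt\,\mathrm d\theta,\tag{15}$$

whose weight has norm at most $CR^3$. A direct calculation gives

$$y(\theta):=|L_gL_\gamma^{-1}\mathrm e^{\mathrm i\theta}|^2=y_0+y_1\cos2(\theta-\theta_0),\qquad y_1=\frac{2|g-\gamma|\,|1-g\bar\gamma|}{(1-|\gamma|^2)^2}\asymp|g-\gamma|.\tag{16}$$

The mean image along the ray in (15) is

$$h(t^2y)-\int h(t^2y,\mathrm d\lambda)\,Z\big(\lambda t\,|L_\gamma^{-1}\mathrm e^{\mathrm i\theta}|\big).$$

For small fixed $t_0$, the second term is odd, analytic and uniformly bounded on $|t|\le2t_0$. The weight $\phi$ removes its first $R$ Taylor terms, leaving $O(R^34^{-R})$.

The first term contributes $\int\phi(t)h(t^2y)\,\mathrm dt$, whose derivative in $y$ is $h'(0)+O(R^{-2})$. Therefore

$$|\mathrm E[\Psi_\gamma]|=\tfrac12y_1\big[|h'(0)|+O(R^{-2})\big]+O(R^34^{-R}).$$

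With $R=\lceil\ln N\rceil$, Lemma 4 gives the error $O((\ln N)^3/\sqrt N)$ on every disc $G$.

Now suppose that $G$ lies above the threshold. Consider the analytic functions on $|\operatorname{Im}\rho|<1$ that are bounded by $B$ and have second derivative of modulus at least $s_0/2$ at zero. This family contains every admissible $h(\rho^2)$, and it is compact by Montel's theorem. No member is constant on $J$. Hence there are finitely many $\chi$ such that the largest of the integrals in (13) is bounded away from zero, uniformly over admissible populations.

The same $J$, $w$ and $\chi$ serve for all nearby trial shears. Every point of $G$ thus has a disc around it on which the statistics (12) satisfy (14) with constant $K$.

Choose $\varepsilon>0$ and finitely many such discs, so that every disc of radius $\varepsilon$ centred in $G$ lies in one of them. Use the estimate from (15) to select one, and apply Lemma 4 there. The selected disc misses $g$ with probability $o(1/N)$. Summing the mean-square errors over the finitely many discs containing $g$ gives $O(1/N)$.

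### 4.3 Lower Bounds

We use Le Cam's two-point bound (Tsybakov 2009, Theorem 2.2). If two laws for the data have bounded Kullback–Leibler divergence, the minimax error is at least a constant times the difference of their parameters.

For two populations that each consist of one round source, with the same spectrum, the divergence is $N\|I-I'\|^2/2\sigma^2$. One Gaussian source at two shears a distance $N^{-1/2}$ apart gives $\mathcal E_N\ge c/\sqrt N$, for any pupil.

Below the threshold, a colour gradient can hide a larger change. Take an interior point $g_0$ of $G$, and axes such that $0<g_0<g_{\mathrm c}$. Write $\rho=|L_{g_0}k|$. By (10), we can choose $\lambda_0\in(\lambda_-,\lambda_+)$ and $\rho_2$ with

$$\rho_1:=\frac{1+g_0}{\lambda_0}<\rho_2,\qquad q_*:=\frac{\rho_2}{1-g_0}<\frac1{\lambda_-}.$$

Let $f_0$ be the product of a unit-variance Gaussian and a spectrum $S_0$ of flux $s_0$, with smooth density supported in $(\lambda_0,\lambda_+)$. Its image is $\mathrm e^{-\rho^2/2}\tau(q)$, where $\tau(q)=\int T(\lambda q)\,S_0(\mathrm d\lambda)$. Note that $\tau(q)=0$ when $\rho\ge\rho_1$, and that $q\le q_*$ when $\rho\le\rho_2$. The following approximation is proved in Appendix D.

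**Lemma 6.** *For large odd $R$, there is a real signed measure $\nu$ on $\Lambda$, of total variation at most $\mathrm e^{C_1R}$, such that $T_\nu(q)=\int T(\lambda q)\,\nu(\mathrm d\lambda)$ satisfies*

$$\int_0^{q_*}|T_\nu-q^2\tau|^2\,q\,\mathrm dq\le CR^{-6}.$$

Let $X(\rho)$ be the indicator of the disc of radius $(\rho_1+\rho_2)/2$, convolved with a Gaussian of variance $1/(C_2R)$. Then $0\le X\le1$. For large fixed $C_2$, both $1-X$ on $\rho\le\rho_1$ and $X$ on $\rho\ge\rho_2$ are at most $\mathrm e^{-(C_1+1)R}$. The inverse transform of $X$ is bounded by $C\mathrm e^{-|x|^2/2C_2R}$.

With $\zeta$ as in Lemma 2, let $p$ be the round signed source with spatial transform

$$\tfrac12\,\mathrm e^{-\rho^2/2}\,X(\rho)\,[1-\zeta(R\rho)]\ \nu(\mathrm d\lambda).$$

The weight $\mathrm e^{2|x|}$ is submultiplicative, so $\int \mathrm e^{2|x|}\,\mathrm d|p|\le \mathrm e^{C_3R}$. Since $\zeta(0)=1$, the spectrum of $p$ vanishes. Its positive and negative parts $p_\pm$ are thus round sources with identical spectra.

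For small $\delta>0$, write $L_{g_0}^2+\delta\,\mathrm{Id}=\alpha^2L_{g'}^2$. Then $\alpha=1+O(\delta)$, and $|g'-g_0|\asymp\delta$ because $g_0\ne0$. We compare two images:

- $I$, of the source $f_0+\delta p_-$ at shear $g_0$;
- $I'$, of the source $f_0+\delta p_+$, dilated by $\alpha$, at shear $g'$.

The two spectra agree exactly. In the second image, $\rho^2$ is replaced by $\rho^2+\delta q^2$. Both images vanish for $q\ge1/\lambda_-$, and uniformly elsewhere

$$I'-I=\tfrac\delta2\,\mathrm e^{-\rho^2/2}\Big\{X[1-\zeta(R\rho)](T_\nu-q^2\tau)-(1-X)\,q^2\tau-X\zeta(R\rho)\,q^2\tau\Big\}+O(\delta^2\mathrm e^{C_3R}).$$

The first term in braces has norm $O(R^{-3})$ on $\rho\le\rho_2$ by Lemma 6, and $O(\mathrm e^{-R})$ outside. The second has norm $O(\mathrm e^{-R})$. The third has norm $O(R^{-3})$ by scaling. Hence

$$\|I'-I\|\le C\delta R^{-3}+C\delta^2\mathrm e^{C_3R}.$$

Take $R$ to be an odd integer nearest to $\ln N/(4C_3)$, and $\delta=R^3/\sqrt N$. Then $\delta \mathrm e^{C_3R}\to0$, so both sources are admissible for large $N$. Moreover $\|I'-I\|\le C/\sqrt N$. The two-point bound gives $\mathcal E_N\ge c(\ln N)^3/\sqrt N$, which completes the proof of Theorem 3. ∎

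## 5 Other Pupils

### 5.1 Achromatic Moments

Lemma 1 restores the moment relation used by Tessore & Bridle (2018). The divergent PSF moments are replaced by the matrix $\Pi$, which is finite and the same at every wavelength.

**Theorem 4.** *Let the pupil and wavefront be as in Section 2.4, with $\Omega$ and $\Pi$ known. Let each image be displaced by an unknown vector of length at most one, which may depend on the source but not on the noise. There is an estimator that uses no colour information and has root-mean-square error $O((\ln N)^8/\sqrt N)$, uniformly over $g\in G$ and admissible populations.*

*Proof.* Let $m_0,m_1,m_2$ be the flux, first-moment vector and raw second-moment matrix of the lensed and displaced source. By (3) and Lemma 1, with $t_0<1/4$, the function $I(tv)$ extends analytically to $|t|\le2t_0$ with a uniform bound. By (6), its Taylor coefficients satisfy

$$I_0=m_0,\qquad\operatorname{Im}I_1=-v\cdot m_1,\qquad\operatorname{Re}I_2=-\tfrac12v^{\mathrm T}(m_2+m_0\Pi)v+b_2(v)\int\lambda^2\,\mathrm df.\tag{17}$$

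Either $b_2=0$, or it is linearly independent of the quadratic forms on a sufficiently large $\mathcal V$. Fixed bounded angular weights on $\mathcal V$ therefore extract $m_0$, $m_1$ and $m_2$ from (17).

For a real polynomial $P$ of degree at most $R$ on $[0,t_0]$, Markov's inequality gives $\|P'\|_\infty\le CR^2\|P\|_\infty$. Thus $|P|\ge\|P\|_\infty/2$ on an interval of length $c/R^2$, and for $j\le2$,

$$|P^{(j)}(0)|\le CR^{2j}\|P\|_\infty\le CR^{2j+2}\Big(\int_0^{t_0}P^2\,t\,\mathrm dt\Big)^{1/2}.$$

By duality, there are real radial weights of norm $O(R^{2j+2})$ that extract the $j$th coefficient of every such polynomial exactly.

Multiplying the radial and angular weights yields estimates $\hat m_j$. Given the source, they are jointly normal with known covariance. Their biases are $O(R^62^{-R})$ and their standard deviations are $O(R^{2j+2})$.

Form $\hat m_0\hat m_2-\hat m_1\hat m_1^{\mathrm T}$ and subtract the known noise covariances. This estimates $m_0\mu$, which does not depend on the displacement, with bias $O(R^62^{-R})$ and standard deviation $O(R^8)$. For $R=\lceil\ln N\rceil$, the survey average has error $O(R^8/\sqrt N)$.

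By isotropy, the population mean of $m_0\mu$ is a multiple of $L_g^2$. The multiple is bounded away from zero, since (3) and the Cauchy–Schwarz inequality give $m_0\ge s_0^2/(24B)$. The function (1) is Lipschitz near these matrices, and $\epsilon(L_g^2)=g$. We take $\hat g$ to be the ellipticity of the survey average if that is positive definite, and zero otherwise. ∎

### 5.2 Polygonal Pupils

The logarithmic loss in Theorem 3 depends on the shape of the pupil.

**Theorem 5.** *If the pupil is polygonal and $W=0$, then $\mathcal E_N(G)\asymp1/\sqrt N$ for every disc $G$ and every band, without colour information.*

*Proof.* Extend $b_1$ and $b_2$ homogeneously, with degrees one and two, and evaluate them at $L_\gamma^{-1}\mathrm e^{\mathrm i\theta}$. The five functions $1,b_1,b_2,\mathrm e^{\pm2\mathrm i\theta}$ are linearly independent. Between exceptional directions, $b_1$ is a non-zero first harmonic in $\theta$ and the others contain only harmonics zero and two, so $b_1$ cannot occur in a relation. Nor can $b_2$, which is not a single quadratic form.

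Their Gram matrix is continuous in $\gamma\in G$. It therefore stays uniformly invertible when the directions are restricted to a sufficiently large $\mathcal V$. Hence there are uniformly bounded weights $a_\gamma(\theta)$, supported on these directions, that integrate to zero against $1,b_1,b_2,\mathrm e^{2\mathrm i\theta}$ and satisfy $\oint a_\gamma \mathrm e^{-2\mathrm i\theta}\,\mathrm d\theta=1$. For small $t_1$, put

$$\Psi_\gamma=\int_{t_1}^{2t_1}\!\oint a_\gamma(\theta)\,D\big(tL_\gamma^{-1}\mathrm e^{\mathrm i\theta}\big)\,\mathrm d\theta\,\mathrm dt.$$

The mean image here is $\int h(t^2y(\theta),\mathrm d\lambda)\,T_\lambda$, with $y$ as in (16). By Lemma 1, replacing $y$ by the constant $y_0$ would make the mean of $\Psi_\gamma$ exactly zero. The replacement changes the mean image by $t^2(y-y_0)[h'(0)+O(t)]$. For small fixed $t_1$, it follows that $|\mathrm E[\Psi_\gamma]|\asymp|g-\gamma|$.

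Lemma 4 gives the upper bound, and the lower bound was shown in Section 4.3. ∎

## 6 Discussion

The results rest on five assumptions:

1. The shear is constant, and sources are isolated and isotropically oriented.
2. Images are fully sampled and unbounded, with white Gaussian noise.
3. The instrument is known.
4. The sources satisfy (3), in Theorems 3–5.
5. The centres are known, except in Theorem 4.

The lower bounds hold despite these favourable conditions. In particular, Theorem 1 covers any choice of weights, selection cuts, added noise or learned shape statistic applied to a single broad-band image. For a circular chromatic PSF, such a method can make the colour-gradient bias small, but it cannot remove it for all galaxies.

The rate in Theorem 3 has a simple meaning. Unweighted second moments in a mask of radius $R$ have noise of order $R^3$, and exponential wings require $R\asymp\ln N$ to make truncation negligible. Below the threshold, no method improves on this order in the worst case. The estimator (15) attains it even though the unweighted moments of the observed image diverge.

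For a clear pupil and a band of 550–920 nm, $g_{\mathrm c}\approx0.25$, far above cosmic shear. As the band narrows, the threshold tends to zero.

The rates are asymptotic, and we have not optimised the constants. The low-frequency estimators draw on the far wings of the image, where neighbours and background errors matter. We make no claim that they compete with external calibration at present survey sizes. We have not determined the threshold for an obscured pupil or the rate when $\min_G|g|=g_{\mathrm c}$, and the exponent in Theorem 4 is not claimed to be optimal.

## 7 Conclusion

With arbitrary colour gradients and a circular chromatic PSF, exact self-calibration of weak shear is impossible at finite variance, even with perfect integrated spectra. In the ideal diffraction-limited setting considered here, a single band nevertheless determines the shear at almost the parametric rate, without any colours.

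For a clear circular pupil, the cost is a factor of order $(\ln N)^3$, which disappears once the axis ratio of the distortion exceeds the wavelength ratio of the band. For an unaberrated polygonal pupil, there is no loss in rate.

## Appendix A: Expansion of the Transfer Function

To prove Lemma 1, call a direction exceptional if it is tangent to an arc at a corner or at a point of zero curvature. By analyticity there are finitely many. For any other $v$, take coordinates $(x,y)$ with $v$ along the $x$-axis, and put $d=\lambda t$.

A *turning point* is a local extremum of $y$ along the boundary. Near every other boundary point, $y$ is strictly monotone. By compactness, for small $d$, two crossings of a horizontal line with the boundary lie within $d$ of each other only near a turning point, and no three lie within $2d$. This is uniform for nearby $v$.

On almost every horizontal line, with slice $E$ of the pupil, the indicator $1_E(x-d/2)\,1_E(x+d/2)$ is obtained from $1_E(x)$ in two steps. First subtract, at each crossing, the indicator of the adjacent interval of length $d/2$ in the inward direction. Then add, for each pair of crossings $x_1<x_2<x_1+d$, the indicator of $(x_2-d/2,\,x_1+d/2)$. This follows from $ab=\frac12(a+b)-\frac12(a-b)^2$ for $a,b\in\{0,1\}$.

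Near a turning point, let $(x(l),y(l))$ be the left member of the pair with separation $l$. It is analytic in $(l,v)$, and $y$ is monotone for small $l>0$. There are two cases:

- At a smooth turning point, the boundary is a graph $y=Y(x)$ with $Y''\ne0$. The implicit function theorem applies to $[Y(x+l)-Y(x)]/l=0$, and $y'(0)=0$.
- At a corner, the two arcs are graphs over $y$ with different slopes, and the inverse function theorem applies. If $e_1,e_2$ are the outgoing unit tangents, the corner is a turning point exactly when $(v\times e_1)(v\times e_2)>0$. Then $|y'(0)|$ is this product divided by $|e_1\times e_2|$.

Writing $\Phi$ for the integrand of (5) and $n$ for the outward normal, we obtain

$$|\Omega|\,T_\lambda(tv)=\int_\Omega\Phi-\int_{\partial\Omega}|n\cdot v|\int_0^{d/2}\Phi\big(\xi-u\operatorname{sgn}(n\cdot v)\,v\big)\,\mathrm du\,|\mathrm d\xi|+\sum\int_0^d|y'(l)|\int_{x(l)+l-d/2}^{x(l)+d/2}\Phi(x,y(l))\,\mathrm dx\,\mathrm dl,$$

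where the sum runs over turning points. The function $\Phi$ is entire in position and in $t$, and $|y'|=\pm y'$ with a fixed sign. Each term therefore extends analytically in $t$, uniformly for nearby $v$, and hence uniformly on $\mathcal V$.

Inserting $\Phi=1+\mathrm it\,v\cdot\nabla W-\frac12t^2(v\cdot\nabla W)^2+O(t^3)$ gives (6), with

$$b_1(v)=\frac1{2|\Omega|}\int_{\partial\Omega}|n\cdot v|\,|\mathrm d\xi|,\qquad b_2(v)=\frac1{2|\Omega|}\sum_{\text{corners}}\frac{[(v\times e_1)(v\times e_2)]_+}{|e_1\times e_2|}.$$

The angular derivative of each summand of $b_2$ has jumps, and all of them are upward. They cannot cancel, so $b_2$ is not a quadratic form if there is a corner. For straight arcs and $W=0$, we have $\Phi=1$ and constant $y'$, so the expansion terminates as claimed. ∎

## Appendix B: Superpositions of Airy Patterns

For Lemma 3(a), let $\omega$ be a finite measure on $[q_1,q_2]$ such that $F(\lambda)=\int T(\lambda q)\,\mathrm d\omega$ vanishes on $\Lambda$. By the Hahn–Banach theorem, it suffices to show that $\omega$ vanishes on $q<1/\lambda_-$.

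If $q_2<1/\lambda_-$, then $F$ is given by a power series for $0\le\lambda<1/q_2$ and vanishes on a subinterval. Since every $Z_j\ne0$, all odd moments of $\omega$ vanish. Weierstrass's theorem gives $\omega=0$.

If $q_2\ge1/\lambda_-$, then $q_1\ge1/\lambda_+$, so $F(\lambda)=0$ for all $\lambda\ge\lambda_-$. Differentiation gives $\int q\,(y-q^2)_+^{1/2}\,\mathrm d\omega=0$ for $y<\lambda_-^{-2}$. Integrating against $(z-y)_+^{-1/2}$ gives $\int q\,(z-q^2)_+\,\mathrm d\omega=0$ for $z<\lambda_-^{-2}$. Two derivatives in $z$ prove the claim.

For Lemma 3(b), we use the identity

$$q^2\,T(q/\sqrt y)=y\,T(q/\sqrt y)-\int_0^y\Big(\frac{3z}y-\frac12\Big)T(q/\sqrt z)\,\mathrm dz.\tag{B1}$$

To check it, scale to $y=1$ and compare Mellin transforms. By (7), $\mathcal M(u)=\int_0^1q^{u-1}T(q)\,\mathrm dq$ satisfies

$$\frac{\mathcal M(u+2)}{\mathcal M(u)}=\frac{u(u+1)}{(u+2)(u+4)}=1-\frac6{u+4}+\frac1{u+2},$$

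which is the required relation.

Choose a smooth $H$, compactly supported in $(q_1^2,\lambda_+^{-2})$, with $\int H\,\mathrm dz=2$ and $\int zH\,\mathrm dz=0$. Define the smooth function

$$w(\sqrt y)=2\int_0^y(z^2H')''\,(y-z)^{-1/2}\,\mathrm dz.$$

It solves Abel's equation $\int_0^zw(\sqrt y)\sqrt{z-y}\,\mathrm dy=\pi z^2H'(z)$. Since $\partial_zT(q/\sqrt z)=2q\,(z-q^2)_+^{1/2}/(\pi z^2)$, integration from $z=0$ gives

$$\int w(q)\,T(q/\sqrt z)\,\mathrm dq=H(z).$$

Cut off $w$ smoothly between $1/\lambda_-$ and $q_2$, which preserves this equation for $z\le\lambda_-^{-2}$. For $\lambda\in\Lambda$ we have $H(\lambda^{-2})=0$, which is the first part of (11). The second follows from (B1) with $y=\lambda^{-2}$. ∎

## Appendix C: The Radial Weight

To prove Lemma 5, rescale to $t_0=1$ and put $t=\sin\beta$. Define $\phi$ by $t\,\phi(t)\,\mathrm dt=Q(\beta)\,\mathrm d\beta$, where

$$Q(\beta)=R^4\sin^2(2\beta)\,\cos(12R\beta)\,\Big(\frac{\sin R\beta}{R\sin\beta}\Big)^8.$$

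This is a cosine polynomial whose frequencies are even and exceed $4R$. It is therefore orthogonal on $[0,\pi/2]$ to $\sin^{2j}\beta$ for $j<R$, which gives the vanishing moments.

The last factor of $Q$ is at most $C(1+R\beta)^{-8}$, so

$$\int|\phi|\,t^4\,\mathrm dt=\int|Q|\sin^3\beta\,\mathrm d\beta\le CR^{-2},\qquad\int\phi^2\,\frac{\mathrm dt}t=\int\frac{Q^2\,\mathrm d\beta}{\sin^3\beta\cos\beta}\le CR^6.$$

By dominated convergence, as $R\to\infty$,

$$\int\phi\,t^2\,\mathrm dt\to4\int_0^\infty y^3\cos(12y)\Big(\frac{\sin y}y\Big)^8\mathrm dy=24\,\mathrm E\big[(12+U)^{-4}\big]>0.$$

Here $U$ is a sum of eight independent uniform variables on $[-1,1]$. The equality follows by writing $(\sin y/y)^8=\mathrm E[\mathrm e^{\mathrm iUy}]$, inserting $\mathrm e^{-\varepsilon y}$, and letting $\varepsilon\to0$. Dividing $\phi$ by $\int\phi\,t^2\,\mathrm dt$ completes the construction. ∎

## Appendix D: A Spectrum that Imitates Shear

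To prove Lemma 6, we first approximate $q^2\tau$ by an odd polynomial. For $q\ge0$ we have $\tau=s_0-\tau_1$, where $\tau_1$ extends to a smooth odd function on the line. This follows from (7) near zero and from the smoothness of $S_0$ elsewhere. By Jackson's theorem, $q^2\tau_1$ is within $CR^{-3}$ of an odd polynomial of degree at most $R$ on $[-q_*,q_*]$.

For the term $s_0q^2$, define the odd polynomial

$$\Theta(x)=\frac{\int_0^xF_R}{\int_0^1F_R},\qquad F_R(x)=\Big(\frac{\sin(R\arcsin x)}x\Big)^6.$$

Since $\int_0^1F_R\ge cR^5$ and $F_R\le x^{-6}$, we have $0\le1-\Theta\le C(1+Rx)^{-5}$ on $[0,1]$. The squared error of $s_0q^2\,\Theta(q/q_*)$ is thus at most $C\int q^5(1+Rq)^{-10}\,\mathrm dq\le CR^{-6}$.

Together these give an odd polynomial $P=\sum_jP_jq^{2j+1}$ of degree $O(R)$ with

$$\int_0^{q_*}|P-q^2\tau|^2\,q\,\mathrm dq\le CR^{-6}.$$

It is uniformly bounded on $[-q_*,q_*]$, so its coefficients are at most $\mathrm e^{CR}$.

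It remains to realise $P$ with wavelengths inside the band. Let $\mathcal A$ be the space of functions $F(\lambda)=\sum_nF^{[n]}\lambda^n$ that are analytic on $|\lambda|<1/q_*$ and continuous on the closure, with the supremum norm. Since $\lambda_-<1/q_*$, the open disc contains a closed interval $\Lambda'\subset\Lambda$ of positive length. Define

$$\mathcal L(F)=-\sum_j\frac{P_j}{Z_j}\,F^{[2j+1]}.$$

The two-constants theorem (Ransford 1995, Section 4.3) gives a $\vartheta\in(0,1)$ such that $|F|\le\|F\|_{\Lambda'}^\vartheta\|F\|^{1-\vartheta}$ on $|\lambda|\le1/(2q_*)$. Cauchy's estimates and the inequality of weighted means then give

$$|\mathcal L(F)|\le \mathrm e^{CR}\,\|F\|_{\Lambda'}^\vartheta\|F\|^{1-\vartheta}\le \mathrm e^{C_1R}\|F\|_{\Lambda'}+\mathrm e^{-R}\|F\|.$$

By the Hahn–Banach theorem on $C(\Lambda')\oplus\mathcal A$, there is a measure $\nu$ on $\Lambda'$, of total variation at most $\mathrm e^{C_1R}$, with $|\mathcal L(F)-\int F\,\mathrm d\nu|\le \mathrm e^{-R}\|F\|$.

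For $0\le q\le q_*$, take $F(\lambda)=1-Z(\lambda q)$, which has bounded norm and satisfies $\mathcal L(F)=P(q)$. Replacing $\nu$ by its real part, we obtain $|T_\nu-P|\le C\mathrm e^{-R}$ on $[0,q_*]$, and the lemma follows. ∎
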